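# Online learning on a continuum under a speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner plays distributions on a compact metric space against Lipschitz losses, with full information and a known horizon $T$. It must start from a prescribed distribution $\nu$, and the Kullback–Leibler divergence of each distribution from the previous one may not exceed $\epsilon^2\le1$. Hedge is a learner of this kind, and Krichene [2014] asked whether such learners need the action set to be uniformly fat.

We determine their minimax regret up to universal constants, for every space and every $\nu$, $\epsilon$ and $T$. The speed limit is paid for by a majorizing-measure functional in which scales combine with exponent $2/3$. The initial distribution enters only through the *iterated* logarithm of the inverse mass of balls.

For $v$-uniformly fat subsets of $\mathbb R^n$ with unit diameter, 1-Lipschitz losses and a uniform start, the worst-case minimax regret is $\Theta(\min\{T,\sqrt{nT}+n/\epsilon+\log^*(1/v)\})$. Fatness is not necessary. On any compact subset of $\mathbb R^n$ and for $\epsilon\ge T^{-1/2}$, regret $O(\sqrt T)$ is attainable if and only if the inverse $\nu$-mass of every ball of radius $r$ is at most a tower of exponentials of height $O(r^{-2})$. Our algorithm is not computationally efficient.

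## 1 Introduction

A learner acts on a compact metric space $(S,d)$ for a known number $T$ of rounds. On round $t$ it announces a Borel probability distribution $\pi^{(t)}$, computed from the past losses, and is then shown the whole loss function $\ell^{(t)}$. Its regret is

$$R^{(T)}=\sum_{t=1}^T\int\ell^{(t)}\,d\pi^{(t)}-\min_{s\in S}\sum_{t=1}^T\ell^{(t)}(s).$$

Throughout, $S$ has diameter 1 and the losses are 1-Lipschitz. Up to scaling and additive constants, this includes $L$-Lipschitz losses with values in $[0,M]$ on a subset of $\mathbb R^n$: take $d(s,s')=\min\{M,L\|s-s'\|\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Krichene [2014] and Krichene et al. [2015] analyze Hedge started from the uniform distribution on a set $S\subset\mathbb R^n$. They assume that $S$ is *$v$-uniformly fat*, meaning that each point lies in a convex subset of $S$ holding at least a fraction $v$ of the volume. The first of these papers ends with two questions. One is whether fatness is necessary, with the suggestion that its failure could force large regret on all learners whose consecutive distributions are close in KL divergence. The other is whether the dependence on $n$ can be reduced.

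We answer both by finding the best regret available to this class of learners. For $0<\epsilon\le1$, call a learner *$\epsilon$-slow from $\nu$* if $\pi^{(1)}=\nu$ and

$$\mathrm{KL}(\pi^{(t+1)}\,\|\,\pi^{(t)})\le\epsilon^2$$

on every round of every loss sequence. Hedge with constant rate $\epsilon$ has this property. Let $\mathcal R_T(\nu,\epsilon)$ be the infimum of the worst-case regret over such learners.

Let $B(s,r)$ be the closed ball. For a probability measure $\mu$ on $S$, write $h_\mu(s,r)=\log(1/\mu(B(s,r)))$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$, and let $\log^*x$ be the least $j\ge0$ with $x\le\mathrm{tow}(j)$, where $\log^*\infty=\infty$. Define

$$G(\delta)=\inf_\mu\sup_{s}\int_\delta^1\sqrt{h_\mu(s,r)}\,dr,\qquad H(\delta)=\inf_\mu\sup_s\Big(\int_\delta^1\big(r\,h_\mu(s,r)\big)^{2/3}\frac{dr}r\Big)^{3/2},$$

$$\mathcal E_T(\epsilon)=\inf_{0<\delta\le1}\Big\{\delta T+\sqrt T\,G(\delta)+\frac{H(\delta)}\epsilon\Big\},\qquad \mathcal F_T(\nu)=\sup_s\int_0^1\min\Big\{T,\ \log^*\frac1{\nu(B(s,r))}\Big\}dr .$$

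Our main result is that, for every such $S$, every $\nu$, every $T\ge1$ and every $\epsilon\in(0,1]$,

$$\boxed{\ \mathcal R_T(\nu,\epsilon)\asymp\mathcal E_T(\epsilon)+\mathcal F_T(\nu).\ }\tag{1}$$

The upper bound is attained with the divergence limited in both directions. The lower bound needs the limit only on average over the rounds. Table 1 gives the consequences for fat sets.

| Learner | Worst-case regret over $v$-uniformly fat sets |
|---|---|
| Hedge with rate $\epsilon$ (Krichene [2014]) | $O\big(1+\epsilon T+(n\log T+\log(1/v))/\epsilon\big)$ |
| best with $\mathrm{KL}(\pi^{(t+1)}\Vert\pi^{(t)})\le\epsilon^2$ | $\Theta(\min\{T,\sqrt{nT}+n/\epsilon+\log^*(1/v)\})$ |
| best with $\mathrm{KL}(\pi^{(t)}\Vert\pi^{(t+1)})\le\epsilon^2$ | $\Theta(\min\{T,\sqrt{nT}+n/\epsilon\})$ |
| best with $\chi^2(\pi^{(t+1)}\Vert\pi^{(t)})\le\epsilon^2$ | $\Theta(\min\{T,\sqrt{nT}+n/\epsilon+\log\log(e/v)\})$ |

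Table 1: Subsets of $\mathbb R^n$ of diameter 1, with 1-Lipschitz losses and a uniform start.

Without a speed limit, Lipschitz losses have been treated with exponential weights by Maillard and Munos [2010], and with perturbed leaders by Suggala and Netrapalli [2020] and Terenin and Negrea [2025]. Kleinberg et al. [2019] bound regret exponents on general metric spaces, and Block et al. [2021] bring majorizing measures to online learning. The terms $\delta T+\sqrt T\,G(\delta)$ are what chaining leads one to expect for unconstrained learners. Our contribution concerns $H$, $\mathcal F_T$, and the fact that no further term is needed.

Prior-dependent bounds such as those of Negrea et al. [2021] multiply $\sqrt T$ by the square root of the logarithm of an inverse mass. In (1) the dependence on $\nu$ is additive and far weaker. The closest constrained result we know concerns $N$ experts and a budget of $\epsilon T$ switches, for which Altschuler and Talwar [2018] obtain the rate $\sqrt{T\log N}+(\log N)/\epsilon$, up to logarithmic factors. That problem has one scale and no prescribed start. On a continuum all scales share a single budget, and this produces the exponent $2/3$.

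Several of our tools are borrowed. Running Hedge at the nodes of a tree follows Gaillard and Gerchinovitz [2015] and Cesa-Bianchi et al. [2017]. Lemmas 1 and 5 adapt partitioning arguments of Talagrand [1992, 2021]. Our adversary repeats its losses over blocks, as in Weinberger and Ordentlich [2002], and encodes experts by signs, as in Ben-David et al. [2009]. The new steps are the construction that leaves $\nu$ while learning (Lemmas 3 and 4) and an orthogonality argument showing that the scales really do compete for the budget (Lemma 6).

Section 2 proves the upper bound in (1), and Section 3 the lower bound. Section 4 specializes the result, and Section 5 treats two other divergences.

## 2 A regret bound under a speed limit

We treat $G$ and $H$ together. For $(\alpha,\beta)=(1,\frac12)$ or $(\frac23,\frac23)$, let

$$I_{\alpha,\beta}(\mu,\delta)=\sup_s\int_\delta^1r^\alpha h_\mu(s,r)^\beta\,\frac{dr}r .$$

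Thus $G=\inf_\mu I_{1,1/2}$ and $H^{2/3}=\inf_\mu I_{2/3,2/3}$. Of two points at distance 1, one has $h_\mu(s,r)\ge\log2$ for all $r<1/2$. Therefore

$$G(\delta)\gtrsim1\quad\text{and}\quad H(\delta)\gtrsim1\qquad\text{for }\delta<1/4.\tag{2}$$

A *branch* of a tree is a path from the root to a leaf. Sums along a branch run over its internal nodes.

### 2.1 Hedge on nested covers

For now the learner may choose its own initial distribution.

**Lemma 1** (Nested covers). *Let $0<\delta<1/4$. There is a finite tree of nonempty subsets of $S$, called cells, whose root is $S$ and in which the children of a cell partition it. Each cell $A$, of depth $k_A$, carries a number $u_A>0$, and:*

1. *$\operatorname{diam}A\le4u_A$, and $u_A\le4\delta$ if $A$ is a leaf;*
2. *$A$ has at most $\exp(2^{k_A+2})$ children;*
3. *along each branch, $\sum2^{k_A/2}u_A\lesssim G(\delta)$ and $\sum(2^{k_A}u_A)^{2/3}\lesssim H(\delta)^{2/3}$.*

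*Proof.* Let $\mu$ be the average of two measures that nearly attain $G(\delta)$ and $H(\delta)$. Averaging increases $h$ by at most $\log2$. By (2), $I_{1,1/2}(\mu,\delta)\lesssim G(\delta)$ and $I_{2/3,2/3}(\mu,\delta)\lesssim H(\delta)^{2/3}$.

Let $u_k(s)$ be the smallest $u\in\{1,2^{-1},\dots,2^{-2k}\}$ with $h_\mu(s,u)\le2^k$. Consider points of $\{u_k=u\}$ at mutual distances greater than $2u$. Their balls of radius $u$ are disjoint, so there are at most $\exp(2^k)$ such points. Hence $\{u_k=u\}$ splits into at most that many pieces of diameter at most $4u$. Taking all $u$ together gives a partition $\mathcal B_k$ of $S$ into at most $(2k+1)\exp(2^k)\le\exp(2^{k+1})$ pieces.

Start from the root, with $u_S=1$. A cell $A$ of depth $k$ is a leaf if $u_A\le4\delta$. Otherwise its children are its nonempty intersections with the pieces of $\mathcal B_{k+1}$, each labelled by its value of $u_{k+1}$. The tree is finite because $\delta\sqrt{h_\mu(s,2\delta)}\le I_{1,1/2}(\mu,\delta)$ for all $s$. Properties 1 and 2 hold by construction.

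Fix $s$, and consider the $k$ with $u_k(s)>4\delta$. Those with $u_k(s)=4^{-k}$ contribute $O(1)$ to $\sum_ku_k(s)^\alpha2^{k\beta}$. For the others, $2^k<h_\mu(s,u_k(s)/2)$. By a geometric sum, those among them with a given value $u_k(s)=u$ contribute at most a constant times

$$u^\alpha h_\mu(s,u/2)^\beta\lesssim\int_{u/4}^{u/2}r^\alpha h_\mu(s,r)^\beta\,\frac{dr}r .$$

These intervals lie in $[\delta,1]$ and do not overlap. The sum is therefore $\lesssim1+I_{\alpha,\beta}(\mu,\delta)$, and (2) gives property 3. ∎

Choose one point in each leaf, and let $Z$ be the set of these points. Let $W$ be the largest value of $\sum(2^{k_A}u_A)^{2/3}$ along a branch. Give each internal cell the speed

$$\epsilon_A=\min\Big\{\sqrt{2^{k_A}/T},\ \ \epsilon\,(2^{k_A}u_A)^{1/3}/\sqrt W\Big\}.$$

Then $\sum\epsilon_A^2\le\epsilon^2$ along every branch.

> **Algorithm 1** Hedge on nested covers.
>
> Each internal cell $A$ runs Hedge on its children, with uniform initial weights and rate $\epsilon_A/(4u_A)$. On round $t$:
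> 1. Let $q^{(t)}$ be the law of the point of $Z$ reached by descending from the root with the current weights.
> 2. Observe $\ell^{(t)}$, and charge each cell $A$ the loss $\bar\ell^{(t)}(A)=\mathbb E_{q^{(t)}}[\ell^{(t)}\mid A]$.
> 3. Update the weights in every internal cell.

**Lemma 2** (Regret on nested covers). *Both KL divergences between $q^{(t)}$ and $q^{(t+1)}$ are at most $\epsilon^2/8$. The regret of Algorithm 1 is $\lesssim\delta T+\sqrt T\,G(\delta)+H(\delta)/\epsilon$.*

*Proof.* Consider Hedge on $N$ experts with rate $\eta$, where the losses of each round lie in an interval of length $D$. Its regret is at most $(\log N)/\eta+\eta D^2T/8$ (Cesa-Bianchi and Lugosi [2006], Theorem 2.2).

Let $p$ be its current distribution and $\Lambda(\theta)=\log\mathbb E_pe^{-\theta\ell}$. The two KL divergences between $p$ and the next distribution are the two Bregman divergences of $\Lambda$ between $0$ and $\eta$. Since $\Lambda''$ is a variance, $\Lambda''\le D^2/4$, so both are at most $\eta^2D^2/8$.

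In cell $A$ we may take $D=4u_A$, so its steps have divergence at most $\epsilon_A^2/8$. By the chain rule, either divergence between $q^{(t)}$ and $q^{(t+1)}$ is an average over branches of the sum of the divergences in the cells. It is thus at most $\epsilon^2/8$.

The regret in cell $A$ is at most

$$4u_A\Big(\frac{2^{k_A+2}}{\epsilon_A}+\frac{T\epsilon_A}8\Big)\lesssim\sqrt T\,2^{k_A/2}u_A+\frac{\sqrt W}\epsilon(2^{k_A}u_A)^{2/3}.$$

This bounds $\sum_t[\bar\ell^{(t)}(A)-\bar\ell^{(t)}(A')]$ for every child $A'$. Sum along the branch containing a comparator $s$. The left side telescopes, and by Lemma 1 the right side is $\lesssim\sqrt T\,G(\delta)+H(\delta)/\epsilon$. Finally, the point chosen in the leaf is within $16\delta$ of $s$. ∎

### 2.2 Leaving the initial distribution

In one round, Hedge multiplies the mass of a set by at most $e^\epsilon$. A KL constraint permits much more: a tiny mass $p$ can become $\epsilon^2/\log(1/p)$.

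**Lemma 3** (Turning a coin). *Let $k\ge0$ be an integer and $0<\epsilon\le1$. There is a $p$ with $0<p\le1/\mathrm{tow}(k)$ such that the bias of a coin can be moved from $p$ to $1-p$ in $2k+O(1/\epsilon)$ steps, with both KL divergences at most $\epsilon^2$ at each step.*

*Proof.* For $0<p\le p'\le1/2$, the sum of the two divergences is

$$(p'-p)\log\frac{p'(1-p)}{p(1-p')}\le\min\Big\{p'\log\frac1p,\ \frac{2(p'-p)^2}p\Big\}.\tag{3}$$

Let $x_0=4/\epsilon^3$, $x_{i+1}=\exp(\epsilon^2x_i)$ and $y_i=\epsilon^2x_i/2$, so that $y_0=2/\epsilon$. If $y_i\ge2/\epsilon$, then $e^{y_i}\ge2/\epsilon^2$, and hence $y_{i+1}=\frac{\epsilon^2}2e^{2y_i}\ge e^{y_i}$. So the sequence increases and $x_k\ge y_k\ge\mathrm{tow}(k)$.

Start at $1/x_k$ and move through $1/x_{k-1},\dots,1/x_0$. By the first bound in (3), each step costs at most $\epsilon^2$. Then iterate

$$p\mapsto\min\{1/2,\ p+\epsilon\sqrt p/2\},\tag{4}$$

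which costs at most $\epsilon^2/2$ per step by the second bound. While $p\le\epsilon^2/4$, this map at least doubles $p$. After that it increases $\sqrt p$ by at least $\epsilon/5$, except possibly on the step that reaches $1/2$. So $1/2$ is reached in $O(1/\epsilon)$ further steps. Complete the path by the symmetry $p\mapsto1-p$. ∎

We use such coins to steer $\nu$ towards any target point, on a schedule that does not depend on the target.

**Lemma 4** (Homing). *There are distributions $\gamma^{(1)},\dots,\gamma^{(T)}$ on a finite set $\Omega$, probability measures $\nu_{z,\omega}$ for $z\in S$ and $\omega\in\Omega$, and 1-Lipschitz functions $e^{(t)}$ on $S$ with the following properties. Write $\kappa_z^{(t)}=\sum_\omega\gamma^{(t)}(\omega)\nu_{z,\omega}$.*

1. *Both KL divergences between $\gamma^{(t)}$ and $\gamma^{(t+1)}$ are at most $\epsilon^2/4$.*
2. *For all $z$, $\kappa_z^{(1)}=\nu$ and $\int d(\cdot,z)\,d\kappa_z^{(t)}\le e^{(t)}(z)$.*
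3. *For all $s$, $\sum_{t\le T}e^{(t)}(s)\lesssim1/\epsilon+\mathcal F_T(\nu)$.*

*Proof.* Let $\rho_j(z)$ be the least $r\ge0$ with $\nu(B(z,r))\ge1/\mathrm{tow}(j)$. It is 1-Lipschitz in $z$ and non-increasing in $j$. We have $\log^*(1/\nu(B(s,r)))>j$ exactly when $r<\rho_j(s)$. Hence

$$\sum_{j=0}^{T-1}\rho_j(s)\le\mathcal F_T(\nu).\tag{5}$$

For $1\le i\le T$, put $j_i=2^i\lceil1/\epsilon\rceil$. Let $p_i$ be given by Lemma 3 with $k=j_i+1$ and with $\epsilon/2$ in place of $\epsilon$. Then

$$\sum_ip_i\,\mathrm{tow}(j_i)\le\sum_{j\ge2}\frac{\mathrm{tow}(j)}{\mathrm{tow}(j+1)}\le\frac12 .\tag{6}$$

Take $T$ independent coins, where coin $i$ initially shows heads with probability $p_i$. Divide time into consecutive phases, phase $i$ having $C_1j_i$ rounds. During phase $i$ only coin $i$ changes, and its bias moves from $p_i$ to $1-p_i$. Lemma 3 permits this for a universal integer $C_1$.

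Let $\gamma^{(t)}$ be the law on round $t$ of the largest index showing heads, or of $0$ if there is none. Property 1 follows by data processing.

For $i\ge1$, let $\nu_{z,i}$ be $\nu$ conditioned on $B(z,\rho_{j_i}(z))$. Then $\nu_{z,i}\le\mathrm{tow}(j_i)\,\nu$ and $\gamma^{(1)}(i)\le p_i$. By (6),

$$\nu_{z,0}=\frac1{\gamma^{(1)}(0)}\Big(\nu-\sum_{i\ge1}\gamma^{(1)}(i)\,\nu_{z,i}\Big)$$

is a probability measure. This choice gives $\kappa_z^{(1)}=\nu$.

Set $e^{(t)}=1$ in phase 1, and $e^{(t)}=\rho_{j_i}+p_i$ in phase $i+1$. In phase $i+1$ the largest index showing heads is at least $i$, except with probability at most $p_i$. This proves property 2.

Phase $i+1$ is reached only if $j_i<T$. By monotonicity,

$$j_{i+1}\,\rho_{j_i}(s)\le4\sum_{j_i/2<j\le j_i}\rho_j(s).$$

Also $\sum_ij_{i+1}p_i\le1$ by (6), since $\mathrm{tow}(j)\ge j$. Phase 1 has $O(1/\epsilon)$ rounds, so (5) gives property 3. ∎

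### 2.3 The full algorithm

> **Algorithm 2** A slow learner from $\nu$.
>
> Run Algorithm 1 on the 1-Lipschitz losses $(\ell^{(t)}+e^{(t)})/2$. On round $t$, play
> $$\pi^{(t)}=\sum_{z\in Z}q^{(t)}(z)\,\kappa_z^{(t)}.$$

**Theorem 1** (Upper bound). *For every $S$, $\nu$, $T\ge1$ and $\epsilon\in(0,1]$, some learner starts from $\nu$, keeps both KL divergences between consecutive distributions at most $\epsilon^2$, and has $R^{(T)}\lesssim\mathcal E_T(\epsilon)+\mathcal F_T(\nu)$ on every loss sequence.*

*Proof.* Choose $\delta$ attaining $\mathcal E_T(\epsilon)$ within a factor 2. If $\delta\ge1/4$, stay at $\nu$, which gives regret at most $T\le4\delta T$. Otherwise use Algorithm 2.

We have $\pi^{(1)}=\nu$. The measure $\pi^{(t)}$ is the image of $q^{(t)}\otimes\gamma^{(t)}$ under the fixed Markov kernel $(z,\omega)\mapsto\nu_{z,\omega}$. Both divergences are therefore at most $\epsilon^2/8+\epsilon^2/4$.

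By Lemma 4 and then Lemma 2, for every $s\in S$,

$$\sum_t\int\ell^{(t)}d\pi^{(t)}\le\sum_t\int(\ell^{(t)}+e^{(t)})\,dq^{(t)}\le\sum_t\ell^{(t)}(s)+\sum_te^{(t)}(s)+O(\mathcal E_T(\epsilon)).$$

Property 3 of Lemma 4 finishes the proof, because $1/\epsilon\lesssim H(\delta)/\epsilon$ by (2). ∎

## 3 A matching lower bound

Fix a learner, and let $R$ be its worst-case regret. For the bound $R\gtrsim\mathcal E_T(\epsilon)$ we assume only that, on every loss sequence,

$$\sum_{t<T}\int\Big(\sqrt{d\pi^{(t+1)}}-\sqrt{d\pi^{(t)}}\Big)^2\le\epsilon^2T.\tag{7}$$

Each term is a squared Hellinger distance, and is at most the KL divergence in either direction.

### 3.1 Packing trees

**Definition 1** (Packing tree). A packing tree is a finite rooted tree in which each node $w$ carries a point $s_w\in S$ and a scale $r_w>0$. The children of $w$ have scale $r_w/64$. Their points lie within $4r_w$ of $s_w$, at mutual distances greater than $r_w$. We write $h_w$ for the logarithm of the number of children of an internal node $w$.

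The *value* of a tree is the minimum over branches of $\sum r_w^\alpha h_w^\beta$. Let $V_{\alpha,\beta}(\delta)$ be the supremum of the values of trees whose internal nodes have scales in $[\delta,1/2]$. A root of scale $1/2$ with two children at distance 1 is a packing tree, which we call the *two-point tree*. It shows that $V_{\alpha,\beta}(\delta)\gtrsim1$ for $\delta\le1/2$.

**Lemma 5** (From trees to measures). *For $0<\delta<1/4$, we have $\inf_\mu I_{\alpha,\beta}(\mu,4\delta)\lesssim V_{\alpha,\beta}(\delta)$.*

*Proof.* Let $J$ be the largest integer with $2^{-J}\ge\delta$. Put $F_j=0$ for $j>J$. For $1\le j\le J$, put

$$F_j(s)=\max_Y\Big\{2^{-j\alpha}(\log|Y|)^\beta+\min_{y\in Y}F_{j+6}(y)\Big\},$$

where $Y$ ranges over the nonempty subsets of $B(s,4\cdot2^{-j})$ with mutual distances greater than $2^{-j}$. By compactness each $F_j$ takes finitely many values. Unfolding the recursion produces a packing tree, so $F_j\le V_{\alpha,\beta}(\delta)$.

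We build nested partitions whose level-$j$ cells have diameter at most $2\cdot2^{-j}$, starting from $\{S\}$ at level 0. To split a cell $A$ of level $j-1$, choose $y_1\in A$ maximizing $F_{j+6}$, and remove $A\cap B(y_1,2^{-j})$ as piece number 1. Repeat on what is left, choosing $y_2$, $y_3$ and so on. This stops by compactness.

Let $i_j(s)$ be the number of the level-$j$ piece containing $s$. The set $Y=\{y_1,\dots,y_{i_j(s)}\}$ is admissible in the definition of $F_j(s)$. Each of its points was chosen while $s$ was still available. Hence

$$F_j(s)\ge2^{-j\alpha}(\log i_j(s))^\beta+F_{j+6}(s).$$

Summing over $j$ gives $\sum_{j\le J}2^{-j\alpha}(\log i_j(s))^\beta\le6V_{\alpha,\beta}(\delta)$.

Distribute a unit mass down the partitions, giving piece number $i$ a share proportional to $i^{-2}$. Place the mass of each level-$J$ cell at one of its points, and call the result $\mu$. For $2\cdot2^{-j}\le r\le4\cdot2^{-j}$,

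$$h_\mu(s,r)\le\sum_{l\le j}\log\big(2\,i_l(s)^2\big).$$

For $1\le j\le J$ these intervals cover $[4\delta,1]$. Since $x\mapsto x^\beta$ is subadditive,

$$\int_{4\delta}^1r^\alpha h_\mu(s,r)^\beta\frac{dr}r\lesssim\sum_{j\le J}2^{-j\alpha}\sum_{l\le j}\big(1+(\log i_l(s))^\beta\big)\lesssim1+V_{\alpha,\beta}(\delta).\qquad∎$$

### 3.2 An adversary acting on all scales

At each node the adversary draws a random sign and keeps it for $b_w$ rounds. Long blocks help the comparator. They also give the learner time to react, and the next lemma bounds what it gains by reacting.

**Lemma 6** (Block adversary). *Assume (7). Take a packing tree and integers $1\le b_w\le T$ at its internal nodes, and put*

$$\Theta=\max_{\rm branches}\sum r_w^2(b_w-1)^2,\qquad\Xi=\epsilon T\sqrt\Theta .$$

*Suppose that $\Xi\le Tr_w$ for every internal node $w$. Then some branch satisfies*

$$\sum r_w\min\big\{T,\sqrt{Tb_wh_w}\big\}\le216R+20\,\Xi .$$

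*Proof.* **Bump functions.** For a child $c$ of $w$, let

$$\psi_c(s)=\min\big\{1,\ (2-8\,d(s,s_c)/r_w)_+\big\}.$$

This equals 1 on $B(s_c,r_w/8)$ and is positive only within $r_w/4$ of $s_c$. In particular, siblings have disjoint supports.

Let $U_w$ be the set on which the bump of some child of $w$ is positive. If the child $c$ is itself internal, then $U_c\subset B(s_c,\frac{17}4r_c)\subset B(s_c,r_w/15)$, so $\psi_c=1$ on $U_c$. It follows that the nodes $c$ with $\psi_c(s)>0$ form a path descending from a child of the root. Likewise, the nodes $w$ with $s\in U_w$ lie on one branch.

Let $c$, with parent $w$, be on that path but not last. Then $\psi_c(s')\ne\psi_c(s)$ forces $d(s,s')\ge r_w/8-r_w/15\ge r_w/18$. For the last node, $r_w\psi_c$ is 8-Lipschitz. So the path of $s$ contributes at most $(8+18\cdot\frac{64}{63})\,d(s,s')\le27\,d(s,s')$ to the following sum, and so does the path of $s'$:

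$$\sum_w\ \sum_{c\text{ child of }w}r_w\,|\psi_c(s)-\psi_c(s')|\le54\,d(s,s').\tag{8}$$

**Losses.** Nodes with one child play no part. Let $w$ have $N\ge2$ children, and put $m=\lfloor T/b_w\rfloor$ and $k=\min\{m,\lfloor\log_2N\rfloor\}$. Cut the first $mb_w$ rounds into $m$ blocks of $b_w$ consecutive rounds. Divide these blocks into $k$ groups, each of at least $m/(2k)$ blocks.

Give each child a word $\theta_c\in\{\pm1\}^k$, using every word at least once. For a block $I$ in group $g$, put $\phi_{w,I}=\sum_c\theta_c(g)\psi_c$, so that $|\phi_{w,I}|\le\mathbf 1_{U_w}$. Draw independent uniform signs $\sigma_{w,I}$, and set

$$\ell^{(t)}=-\frac1{54}\sum_{(w,I):\,t\in I}r_w\,\sigma_{w,I}\,\phi_{w,I}.$$

By (8) these losses are 1-Lipschitz. We refer to $-54\,\ell^{(t)}$ as the gain.

**Gain of the comparator.** Descend from the root. At each node, choose a child whose word matches the signs of the $k$ group sums $\sum_I\sigma_{w,I}$. At the point of the resulting leaf, the bumps on its branch equal 1 and all others vanish.

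A sum of $j$ uniform signs has expected absolute value at least $\sqrt{j/2}$, by Khintchine's inequality. Whether the descent reaches $w$ is independent of the signs at $w$. Given that it does, the expected gain collected at $w$ is at least

$$r_wb_wk\sqrt{\frac m{4k}}\ge\frac{r_w}4\min\big\{T,\sqrt{Tb_wh_w}\big\},$$

where we used $m\ge T/(2b_w)$ and $\lfloor\log_2N\rfloor\ge h_w/2$. So the expected gain of the best point is at least one quarter of the smallest branch sum in the statement. It remains to show that the learner's expected gain is at most $5\Xi$.

**Gain of the learner.** Only finitely many loss sequences occur, so one measure $\lambda$ dominates all the distributions played. Integrals below are with respect to $\lambda$. Let $f_t=\sqrt{d\pi^{(t)}/d\lambda}$ and $\Delta_t=f_{t+1}-f_t$, with $\Delta_T=0$. By (7), $\sum_t\int\Delta_t^2\le\epsilon^2T$.

For a block $I$ of $w$, let $f_I$ be the value of $f_t$ on the first round of $I$. By Cauchy–Schwarz, pointwise on $S$,

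$$\sum_{t\in I}(f_t-f_I)^2\le(b_w-1)^2\sum_{t\in I}\Delta_t^2 .\tag{9}$$

The learner's gain is $\sum_{w,I}r_w\sigma_{w,I}\sum_{t\in I}\int\phi_{w,I}f_t^2$. We substitute

$$f_t^2=f_I^2+(f_t-f_I)^2+2f_I(f_t-f_I)$$

and treat the three terms in turn.

*First term.* The function $f_I$ depends only on the losses before $I$, so it is independent of $\sigma_{w,I}$. This term has mean zero.

*Second term.* Let $r_{\min}$ be the smallest internal scale. By (9), this term is at most

$$\int\Big(\sum_wr_w(b_w-1)^2\mathbf 1_{U_w}\Big)\sum_t\Delta_t^2\le\frac\Theta{r_{\min}}\,\epsilon^2T=\frac{\Xi^2}{Tr_{\min}}\le\Xi .$$

*Third term.* Writing $f_t-f_I$ as a sum of increments turns this term into $2\sum_\tau\int\Delta_\tau X_\tau$, where

$$X_\tau=\sum_{(w,I):\,\tau\in I}r_w\,\big|\{t\in I:t>\tau\}\big|\,\sigma_{w,I}\,\phi_{w,I}\,f_I .$$

The summands of $X_\tau$ are orthogonal in expectation. Indeed, take two of them, $(w,I)$ and $(w',I')$, and suppose that $I$ starts no earlier than $I'$. Then $\sigma_{w,I}$ is independent of $(\sigma_{w',I'},f_I,f_{I'})$. Consequently

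$$\sum_\tau\mathbb E\int X_\tau^2\le\mathbb E\sum_wr_w^2(b_w-1)^2\int_{U_w}\sum_I\sum_{\tau\in I}f_I^2 .$$

We have $\epsilon Tr_w(b_w-1)\le\Xi\le Tr_w$, so $b_w-1\le1/\epsilon$. Combining this with $f_I^2\le2f_\tau^2+2(f_\tau-f_I)^2$ and (9), we obtain for each $w$

$$\sum_I\sum_{\tau\in I}f_I^2\le2\sum_\tau f_\tau^2+2\epsilon^{-2}\sum_\tau\Delta_\tau^2 .$$

The right side does not depend on $w$, and its integral is at most $4T$. Hence $\sum_\tau\mathbb E\int X_\tau^2\le4T\Theta$. By Cauchy–Schwarz, the third term has expectation at most $2\sqrt{\epsilon^2T}\sqrt{4T\Theta}=4\Xi$.

The expected gain of the best point exceeds that of the learner by at most $54R$, and the lemma follows. ∎

Applying Lemma 6 to the two-point tree, with block length 1, gives

$$R\gtrsim\sqrt T.\tag{10}$$

**Lemma 7** (Cost of the geometry). *Under (7), $R\gtrsim\mathcal E_T(\epsilon)$.*

*Proof.* Put $\delta=300R/T$. If $\delta\ge1/4$, then $\mathcal E_T(\epsilon)\le T\le1200R$. Otherwise take any packing tree with internal scales in $[\delta,1/2]$. At each of its internal nodes, $Tr_w\ge300R$.

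First take every $b_w=1$. On the branch given by Lemma 6, the sum is at most $216R$, so none of the minima equals $T$. Thus $\sum r_w\sqrt{h_w}\le216R/\sqrt T$ on that branch. Taking the supremum over trees,

$$V_{1,1/2}(\delta)\le216R/\sqrt T.$$

Next let $V>0$ be the value of the tree for the exponents $(\frac23,\frac23)$. Choose weights $0\le a_w\le(r_wh_w)^{2/3}$ that sum to exactly $V$ along every branch. This is done from the root down, by truncating the weights once the running sum reaches $V$. Put

$$b_w'=\frac{R\sqrt{a_w/V}}{\epsilon Tr_w},\qquad b_w=\min\{T,\ 1+\lfloor b_w'\rfloor\}.$$

Then $\Xi\le R$, so Lemma 6 gives a branch whose sum is at most $236R$.

Again no minimum on this branch equals $T$. Nor does any node on it have $b_w'\ge T$. Such a node has $a_w>0$, hence $h_w\ge\log2$, and it would contribute at least $300R\sqrt{\log2}>236R$. So $b_w\ge b_w'$ along the branch. Using $r_wh_w\ge a_w^{3/2}$, we get

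$$236R\ge\sum r_w\sqrt{Tb_w'h_w}\ge\sum a_w\,V^{-1/4}\sqrt{R/\epsilon}=V^{3/4}\sqrt{R/\epsilon}.$$

Therefore $V_{2/3,2/3}(\delta)^{3/2}\le236^2\,\epsilon R$.

By Lemma 5, $\sqrt T\,G(4\delta)\lesssim R$ and $H(4\delta)/\epsilon\lesssim R$. Since $4\delta T=1200R$, the claim follows. ∎

### 3.3 The cost of the initial distribution

**Theorem 2** (Lower bound). *Let $T\ge1$ and $\epsilon\in(0,1]$. Suppose that a learner starts from $\nu$ and satisfies $\sum_{t<T}\mathrm{KL}(\pi^{(t+1)}\|\pi^{(t)})\le\epsilon^2T$ on every loss sequence. Then its worst-case regret satisfies $R\gtrsim\mathcal E_T(\epsilon)+\mathcal F_T(\nu)$.*

*Proof.* Condition (7) holds, so by Lemma 7 it remains to bound $\mathcal F_T(\nu)$. Fix $s$, and use the loss $d(\cdot,s)$ on every round. Writing $p_t=p_t(r)=\pi^{(t)}(B(s,r))$,

$$R\ge\int_0^1\sum_t(1-p_t)\,dr\ge\frac12\int_0^1\big|\{t\le T:p_t\le1/2\}\big|\,dr.\tag{11}$$

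Fix $r$, and suppose that $\tau\le T$ is the first round with $p_\tau>1/2$. The divergences are finite, so $p_t>0$ for $t\le\tau$. By data processing, for $t<\tau$,

$$p_{t+1}\log(1/p_t)\le\mathrm{KL}(\pi^{(t+1)}\|\pi^{(t)})+\log2\le2T.$$

With $y_t=4T/p_t$, this gives $y_t\le4Te^{y_{t+1}/2}\le y_{t+1}e^{y_{t+1}/2}\le e^{y_{t+1}}$. Since $y_\tau\le8T$, we obtain $\log^*(1/p_1)\le\tau-1+\log^*(8T)$.

The count in (11) is at least $\tau-1$, and it equals $T$ if no such $\tau$ exists. In both cases it is at least $\min\{T,\log^*(1/\nu(B(s,r)))\}-\log^*(8T)$. Hence $\mathcal F_T(\nu)\le2R+\log^*(8T)$, which is $\lesssim R$ by (10). ∎

Theorems 1 and 2 together prove (1).

## 4 Regret on particular sets

Let $S\subset\mathbb R^n$ have Euclidean diameter 1. For each $j\ge1$ it has a $2^{-j}$-net of at most $(3\cdot2^j)^n$ points. Mixing the uniform distributions on these nets with weights $2^{-j}$ gives $h_\mu(s,r)\lesssim n\log(2/r)$. So $G\lesssim\sqrt n$ and $H\lesssim n$, and

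$$\mathcal E_T(\epsilon)\lesssim\min\{T,\ \sqrt{nT}+n/\epsilon\}.\tag{12}$$

This is tight if $S$ contains a Euclidean ball of radius $1/8$. Such a ball holds $2^n$ points at mutual distances greater than $1/16$. For any $\mu$, one of them has $h_\mu(s,r)\ge n\log2$ for all $r\le1/32$. Thus $G(\delta)\gtrsim\sqrt n$ and $H(\delta)\gtrsim n$ for $\delta\le1/64$, while $\delta T\gtrsim T$ for larger $\delta$.

### 4.1 On uniformly fat sets

**Corollary 1.** *Let $S\subset\mathbb R^n$ be $v$-uniformly fat, with diameter 1, and let $\nu$ be uniform on $S$. Then*

$$\mathcal R_T(\nu,\epsilon)\lesssim\min\big\{T,\ \sqrt{nT}+n/\epsilon+\log^*(1/v)\big\}.$$

*For every $n$ and $v\in(0,1]$, some such set satisfies the reverse inequality for all $T$ and $\epsilon$.*

*Proof.* The homothety argument of Krichene [2014] gives $\nu(B(s,r))\ge vr^n$: shrink the convex subset containing $s$ towards $s$ by the factor $r$. Now $\log^*(xy)\le1+\log^*x+\log^*y$ and $\log^*y\lesssim1+\sqrt{\log y}$ for $x,y\ge1$. So $\mathcal F_T(\nu)\lesssim\log^*(1/v)+\sqrt n$. Together with (1), (12) and the trivial bound $T$, this proves the upper bound.

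For the lower bound with $v>1/2$, take a ball. For $v\le1/2$, take a ball of radius $1/8$ and a second, disjoint ball holding a fraction $v$ of the total volume. Place them so that the union has diameter 1. They are then at least $1/2$ apart, so $\mathcal F_T(\nu)\ge\frac12\min\{T,\log^*(1/v)\}$. In both cases (12) is tight. ∎

Thus the factor $\sqrt n$ in Krichene's bound is needed, while the factor $\sqrt{\log T}$ is not, even for slow learners. On a ball, Theorem 2 also shows that a total divergence budget $K\in(0,T]$ forces regret $\gtrsim\min\{T,n\sqrt{T/K}\}$. So when $T/n$ is large, a total budget of order $n$ is necessary and sufficient for regret $O(\sqrt{nT})$.

### 4.2 On thin sets

In this subsection, constants may depend on $S$ and $\nu$.

**Corollary 2** (The condition that replaces fatness). *Let $S\subset\mathbb R^n$ be compact with diameter 1, let $\nu$ be any distribution on $S$, and let $T^{-1/2}\le\epsilon_T\le1$.*

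1. *$\mathcal R_T(\nu,\epsilon_T)=o(T)$ if and only if the support of $\nu$ is $S$.*
2. *$\mathcal R_T(\nu,\epsilon_T)=O(\sqrt T)$ if and only if there is a constant $C$ such that*
$$\nu(B(s,r))\ge\frac1{\mathrm{tow}(\lceil C/r^2\rceil)}\qquad\text{for all }s\in S,\ 0<r\le1.\tag{13}$$

*Proof.* By (12), $\mathcal E_T(\epsilon_T)=O(\sqrt T)$, so only $\mathcal F_T(\nu)$ matters.

If $\nu$ has full support, compactness gives $\inf_s\nu(B(s,r))>0$ for each $r>0$. Then $\mathcal F_T(\nu)\le rT+O_r(1)$. If instead a ball of radius $r\in(0,1]$ has no mass, then $\mathcal F_T(\nu)\ge rT$.

Under (13), $\mathcal F_T(\nu)\le1+\int_0^1\min\{T,C/r^2\}\,dr\le1+2\sqrt{CT}$. Conversely, suppose that $\mathcal F_T(\nu)\le K\sqrt T$ for all $T$. The integrand is non-increasing in $r$, so

$$r\min\{T,\log^*(1/\nu(B(s,r)))\}\le K\sqrt T.$$

For $T=\lfloor K^2/r^2\rfloor+1$, the minimum cannot equal $T$. Hence $\log^*(1/\nu(B(s,r)))\le K^2/r^2$. ∎

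As an illustration, consider the planar cusp $\{0\le x\le1,\ |y|\le g(x)\}$ with the uniform distribution. Rescaling it to unit diameter changes only constants.

For $g(x)=e^{-1/x}$, the cusp is not uniformly fat. Its balls have mass at least $e^{-C/r}$, so a $T^{-1/2}$-slow learner has regret $O(\sqrt T)$. Hedge at that speed does worse. With rate $\eta$ and the fixed loss $x$, compare the strips $x\le r$ and $2r\le x\le3r$. For $r\le1/3$ this gives

$$\pi^{(t)}(x\le r)\le\exp\big(-1/(2r)+3\eta Tr\big).$$

Taking $\eta=T^{-1/2}$ and $r=(12\eta T)^{-1/2}$ shows that its regret is $\Omega(T^{3/4})$.

Now let $g$ be continuous and increasing, with $0<g(x)\le1/\mathrm{tow}(\lceil x^{-3}\rceil)$ for $x>0$. Then $\mathcal F_T(\nu)=\Omega(T^{2/3})$, and no slow learner has regret $O(\sqrt T)$. So the obstruction anticipated by Krichene [2014] exists, but only for sets whose thinness is of tower type.

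### 4.3 In infinite dimension

The exponent $2/3$ is visible when many scales matter equally. Let $S=\{0,1\}^{\mathbb N}$ with $d(s,s')=1/\min\{i\ge1:s_i\ne s_i'\}$, and let $\nu$ be the uniform product measure. Then $h_\nu(s,r)\asymp1/r$ for $r<1$.

For any $\mu$, choosing the lighter value of each successive coordinate gives a point where $h_\mu\ge h_\nu$ at all radii. Hence $H(\delta)\asymp\log^{3/2}(1/\delta)$, while $G$ and $\mathcal F_T(\nu)$ are bounded. For $\epsilon T\ge2$, formula (1) gives

$$\mathcal R_T(\nu,\epsilon)\asymp\sqrt T+\epsilon^{-1}\log^{3/2}(\epsilon T).$$

Adding the separate costs of the scales would give only one power of the logarithm.

## 5 Other divergences

For two other natural speed limits, only the price of the initial distribution changes.

**Theorem 3.** *Let $T\ge1$ and $\epsilon\in(0,1]$, and consider learners starting from $\nu$.*

1. *If each round must satisfy $\mathrm{KL}(\pi^{(t)}\|\pi^{(t+1)})\le\epsilon^2$, the minimax regret is $\asymp\mathcal E_T(\epsilon)$, whatever $\nu$ is.*
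2. *If each round must satisfy $\chi^2(\pi^{(t+1)}\|\pi^{(t)})\le\epsilon^2$, the minimax regret is given by (1) with $\log^*x$ replaced by $\lceil\log_2(1+\log x)\rceil$.*

*Proof.* Both constraints imply (7), so Lemma 7 and (10) apply.

*Part 1.* Replace the construction of Lemma 4 by a single coin. Let $\nu_{z,\omega}$ be the point mass at $z$ on heads, and $\nu$ on tails. We use the notation of Lemma 3, with $\epsilon/2$ in place of $\epsilon$.

The bias starts at 0 and jumps to $1/x_0$. In the permitted direction this costs $-\log(1-1/x_0)\le\epsilon^2/4$. The bias then moves to $1-1/x_0$ in $O(1/\epsilon)$ steps, and continues through $1-1/x_1,1-1/x_2,\dots$. Let $e^{(t)}$ be the probability of tails. Then $\sum_te^{(t)}\lesssim1/\epsilon$, and the proof of Theorem 1 applies.

*Part 2, upper bound.* Replace $\mathrm{tow}(j)$ by $\exp(2^j-1)$, which turns $\log^*x$ into $\lceil\log_2(1+\log x)\rceil$. Inequalities (5) and (6) still hold. We check the two places where a divergence was computed.

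In Lemma 2, a step in cell $A$ has

$$\log(1+\chi^2)=\Lambda(2\eta)-2\Lambda(\eta)+\Lambda(0)\le\epsilon_A^2/4.$$

Induction from the leaves gives $1+\chi^2(q^{(t+1)}\|q^{(t)})\le e^{\epsilon^2/4}$.

In Lemma 3, for $k\ge1$, start from $p=\exp(1-2^k)$ and use only the map (4). Each step costs at most $\epsilon^2/2$ in $\chi^2$, in either direction. Until $1/2$ is reached, each step replaces $\epsilon^2/(4p)$ by at most its square root. After $k$ steps this quantity is at most $e$, so the path again has $2k+O(1/\epsilon)$ steps.

Finally, $1+\chi^2$ is multiplicative on products and does not increase under Markov kernels. Algorithm 2 therefore has $1+\chi^2\le e^{\epsilon^2/4}(1+\epsilon^2/4)\le1+\epsilon^2$, and its regret analysis is unchanged.

*Part 2, lower bound.* In the proof of Theorem 2, Cauchy–Schwarz now gives $p_{t+1}^2\le2p_t$, that is, $2/p_t\le(2/p_{t+1})^2$. So $p_\tau>1/2$ implies $1+\log(1/p_1)\le2^\tau$. By (11), the modified $\mathcal F_T(\nu)$ is at most $2R+1\lesssim R$. ∎

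The last two rows of Table 1 follow from Theorem 3 by the proof of Corollary 1.

## 6 Conclusion

We determined, up to universal constants, the minimax regret for Lipschitz losses of learners that start from a given distribution and obey a KL speed limit, on any compact metric space and for any known horizon. The speed limit and the initial distribution are paid for separately. The first costs $H(\delta)/\epsilon$, because all scales draw on the same budget. The second costs an integral of iterated logarithms. In $\mathbb R^n$, at speeds of at least $T^{-1/2}$, the condition for $O(\sqrt T)$ regret is (13), which is far weaker than uniform fatness.

Our learner uses the horizon and an explicit hierarchy of covers. We do not know whether a cover-free method, in the spirit of continuous Hedge, can attain (1). We also leave open the minimax regret under general time-varying limits and under limits in total variation, to which the Hellinger argument of Lemma 6 does not apply sharply.
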